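\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Pex}{\Pi_{\mathrm{ex}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\allowdisplaybreaks

\begin{document}

\title{On the Limits of Scenario Aggregation in Robust Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For min-max problems with nonnegative costs, scenario aggregation turns an algorithm for $m$ scenarios into one for $K$ scenarios at the loss of a factor $\lceil K/m\rceil$. Chassein and Goerigk used it to obtain an $(\varepsilon K)$-approximation for every problem that has an FPTAS for each fixed number of scenarios.

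We construct problems which show that this cannot be improved in general. Assuming P $\neq$ NP, a function $f\ge 1$ is the approximation threshold of some combinatorial min-max problem if and only if $f(K)\le\lceil K/m\rceil f(m)$ for all $K$ and $m$. The same holds for min-max regret with the additional condition $f(1)=1$. We also give a problem whose exact version is solvable in pseudo-polynomial time, but which has no polynomial-time $o(K)$-approximation under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

Let $\X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial problem, and let $\cU=\{c_1,\ldots,c_K\}$ be a list of nonnegative cost scenarios. We study the min-max problem
\[ \min_{x\in\X}\max_{c\in\cU} c^t x \]
and the min-max regret problem
\[ \min_{x\in\X}\max_{c\in\cU}\left(c^t x-opt(c)\right), \]
where $opt(c)=\min_{y\in\X}c^t y$. Both are usually NP-hard already for two scenarios; see the surveys \cite{ABV09,KZ16}.

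Some approximation methods apply regardless of the structure of $\X$. Optimizing the average scenario gives a $K$-approximation for both objectives \cite{ABV09}. Chassein and Goerigk \cite{CG} proposed to split the scenarios into $m$ groups and to average each group. For min-max, this loses a factor of at most $\lceil K/m\rceil$ (see also \cite[Corollaries~6 and~7]{GK}). Consequently, a 2-approximation for each fixed number of scenarios yields an $(\varepsilon K)$-approximation for each fixed $\varepsilon>0$ and all large $K$. A similar statement holds for regret. With a typical FPTAS as the subroutine, the running time is $N^{\cO(1/\varepsilon)}$, where $N$ denotes the input length.

Later work improves the choice of aggregated scenarios for a given instance \cite{GK,FGK}. For particular problems, guarantees of a different order are known. Selection can be approximated within $\cO(\log K/\log\log K)$ \cite{Doerr}. Shortest path and many other dynamic programs have polylogarithmic approximations in quasi-polynomial time \cite{LXZ,BLR}, and the hardness results for shortest path are polylogarithmic as well \cite{KZ09,CMM}. One may therefore suspect that an FPTAS for each fixed number of scenarios always implies a guarantee far below $\varepsilon K$. The known tight examples do not exclude this. The one in \cite{CG} concerns a single aggregation scheme, and those in \cite{BRTV} concern weighted sums of the given objectives.

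In this paper we show that no such improvement exists, under the assumptions listed in Table~\ref{results}. For a problem $\Pi$ and a fixed number $K$ of scenarios, let the \emph{threshold} $\alpha_\Pi(K)$ be the infimum of all ratios that can be guaranteed in polynomial time for the min-max version of $\Pi$. Aggregation shows that $f=\alpha_\Pi$ satisfies
\[ f(K)\le\lceil K/m\rceil\, f(m)\qquad\text{for all } K,m\ge1. \tag{A} \]
Assuming P $\ne$ NP, we prove the converse: every function $f\colon\mathbb{N}\to[1,\infty)$ with property (A) is the threshold of some combinatorial problem. Thus, every relation between finite thresholds that holds for all problems is a consequence of aggregation. We prove a corresponding result for regret. Under the Exponential Time Hypothesis (ETH), we then show that neither the guarantee $\varepsilon K$ nor the order $1/\varepsilon$ of the exponent can be improved. This holds even if solutions of any prescribed weight can be found in pseudo-polynomial time, which is the standard route to an FPTAS for fixed $K$ \cite{PY,ABV10}.

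\begin{table}[htbp]
\centering\small
\begin{tabular}{l|cc|l}
Available for the problem & UB & LB & Assumption\\
\hline
FPTAS for $m$ scenarios & $\lceil K/m\rceil+\varepsilon$ & $\lceil K/m\rceil-\varepsilon$ & P $\neq$ NP\\
Pareto oracle for $m$ scenarios & $\lceil K/m\rceil$ & $\lceil K/m\rceil-\varepsilon$ & oracle access only\\
FPTAS for each fixed $m$ & $\varepsilon K$ & any given $o(K)$ & P $\neq$ NP\\
Pseudo-polynomial exact version & $\varepsilon K$ & $K^{1-\varepsilon}$ & P $\neq$ NP\\
Pseudo-polynomial exact version & $\varepsilon K$ & all $o(K)$ & ETH
\end{tabular}
\caption{Min-max guarantees that aggregation gives for every problem of a class (UB), and ratios that we rule out for some problem of the class (LB). In the first two rows, $K>m$ is fixed. In the third row, the problem depends on the ratio, which must be efficiently computable.}\label{results}
\end{table}

Note that our hard problems are built for this purpose. They limit general theorems, and give no new bound for shortest path or spanning tree. The main construction encodes NP witnesses with a list-decodable code. This idea appears in \cite{KuS}, and Dobzinski and Vondr\'ak \cite{DV} used it to turn oracle lower bounds for submodular maximization into computational ones. Our task here is to show that the resulting problem is easy for \emph{every} small set of cost vectors.

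Section~\ref{minmax} contains the construction and the results for min-max, and Section~\ref{regret} extends them to regret. We consider pseudo-polynomial problems in Section~\ref{exact}. Section~\ref{algebra} gives a more natural example with integer variables, and Section~\ref{conc} closes with open questions.

\section{Min-Max Lower Bounds}
\label{minmax}

We first describe the idea for $K=12$ and $m=3$, where aggregation loses a factor of~4. The items form twelve blocks. A hidden solution, which is hard to find, uses $q$ items of each block. We also allow any choice of about $4q$ items from a single block. If each scenario charges one block, the hidden solution is about four times better than these alternatives. For any three scenarios, however, some block carries at most a quarter of the cost of the hidden solution in each of them. Four copies of this part would do just as well as the whole solution.

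With binary variables we cannot take copies, and the other items of the block may be much more expensive. In that case, however, the costs reveal many items of the hidden solution. We make sure that these suffice to reconstruct it.

We now give the details. A combinatorial problem is any set of instances, each describing a nonempty set $\X\subseteq\{0,1\}^n$, with a common polynomial-time test for membership in $\X$. Scenarios are nonnegative, rational, and may be repeated. We identify sets of items with their incidence vectors, and write $c(Y)$ for the cost of a set $Y$. Throughout, $0<\eta\le1$ is an accuracy parameter.

An instance of our construction consists of a 3-SAT formula $\varphi$ with $L$ variables, a number of blocks $B\ge1$, a rational number $\rho\ge1$, and an integer $u\ge\max\{16,L,B,\rho\}$ given in unary. Let $q$ be the smallest prime in $[32u^7,64u^7]$, and set $\tau=8u^5$ and $r=\lfloor\rho(q-2\tau)\rfloor$. Then
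\begin{equation}\label{par}
q\ge4u^2\tau,\qquad \tau^2\ge u^3q,\qquad r+\tau\le\rho(q-\tau)\le uq,\qquad r\ge\rho(q-3\tau)>(\rho-1/u)\,q.
\end{equation}
There are $n=Bq^2$ items, divided into blocks $E_k=\{k\}\times\F_q^2$ for $k\in[B]$. For $w\in\{0,1\}^L$, put
\[ H_w=\Big\{\Big(k,\ \xi,\ \sum_{i\in[L]}w_i\xi^{i-1}\Big) : k\in[B],\ \xi\in\F_q\Big\}. \]
The feasible set contains two kinds of solutions.
\begin{itemize}
\item The \emph{hidden} solutions are the sets $H_w$ for which $w$ satisfies $\varphi$.
\item The \emph{plain} solutions are all sets that contain at least $r$ items of some block.
\end{itemize}
Feasibility can be tested by counting and polynomial interpolation. We call the incidence vectors of $E_1,\ldots,E_B$ the \emph{block scenarios}.

\begin{lemma}\label{gap}
For the $B$ block scenarios, any min-max approximation with ratio at most $\rho-1/u$ decides whether $\varphi$ is satisfiable. If $B\ge2$, the same holds for min-max regret.
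\end{lemma}
\begin{proof}
Hidden solutions have value $q$, and plain solutions have value at least $r>(\rho-1/u)q$. So the approximate solution has value below $r$ if and only if $\varphi$ is satisfiable. For $B\ge2$, each block is avoided by some plain solution. Then $opt(c)=0$ for all block scenarios, and the two objectives coincide.
\end{proof}

To handle few scenarios, we use a theorem of Guruswami and Sudan \cite{GS}. Given $s$ distinct points of $\F_q^2$ and integers $d\ge 1$ and $\tau>\sqrt{ds}$, all polynomials of degree at most $d$ that pass through at least $\tau$ of the points can be listed in time polynomial in $s$ and $q$. We take $d=u-1$. By \eqref{par}, for any $Z\subseteq E_k$ with $|Z|\le u^2q$, we can list all $w$ with $|H_w\cap Z|\ge\tau$ in time polynomial in $u$. We refer to this as \emph{decoding} $Z$.

\begin{lemma}\label{list}
Given any scenarios $c_1,\ldots,c_m$, we can compute in time $N^{\cO(m)}$ a set $W\subseteq\{0,1\}^L$ of size $n^{\cO(m)}$, independent of the clauses of $\varphi$, with the following property. For every $w\notin W$ and $k\in[B]$, there is a set $Y_k\subseteq E_k$ of $r$ items such that
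\[ c_j(Y_k)\le\rho\, c_j(H_w\cap E_k)\qquad\text{for all } j\in[m]. \]
\end{lemma}
\begin{proof}
If $m>\tau$, then $2^L\le2^m$, and we take $W=\{0,1\}^L$. So let $m\le\tau$, and put $s=r+\tau$. For $\lambda\in\R^m_{\ge0}$, let $Z(k,\lambda)$ consist of the $s$ cheapest items of $E_k$ with respect to $c_\lambda=\sum_j\lambda_jc_j$, with ties broken by a fixed order. This set is determined by the signs of $\cO(n^2)$ linear forms in $\lambda$. These forms have $n^{\cO(m)}$ sign patterns, which we enumerate by adding one form at a time and solving linear programs. Let $W$ be the result of decoding all sets $Z(k,\lambda)$.

Fix $w\notin W$ and $k$, and write $v_j=c_j(H_w\cap E_k)$. For each $\lambda$, at least $q-\tau$ items of $H_w\cap E_k$ lie outside $Z(k,\lambda)$. Each of them costs at least as much as the average item of $Z(k,\lambda)$. Hence,
\begin{equation}\label{dual}
c_\lambda(Z(k,\lambda))\le\frac{s}{q-\tau}\,\lambda^tv\le\rho\,\lambda^tv .
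\end{equation}
It follows that the polytope
\[ \Big\{z\in[0,1]^{E_k} : \sum_e z_e=s,\quad c_j^tz\le\rho v_j\ \text{ for all } j\in[m]\Big\} \]
is not empty. Otherwise, Farkas' lemma would give some $\lambda\ge0$ with $c_\lambda^tz>\rho\lambda^tv$ for all $z\in[0,1]^{E_k}$ of sum $s$, contradicting \eqref{dual}.

A vertex of this polytope has at most $m+1$ fractional coordinates. Their sum is an integer below $m+1$. So at least $s-m\ge r$ coordinates equal one, and any $r$ of them form the set $Y_k$.
\end{proof}

We also need an FPTAS for selecting $r$ items of a block. This is a shortest path problem in an acyclic graph, whose nodes record how many items have been inspected and how many have been chosen. Min-max shortest path with $m$ scenarios can be approximated within $1+\eta$ in time $(N/\eta)^{\cO(m)}$ \cite{ABV07}.

\begin{lemma}\label{alg}
Let $m$ scenarios be given, and put $g=\lceil B/m\rceil$. For every $w\notin W$, there is a plain solution $Y$ with $c_j(Y)\le(\rho/g)\,c_j(H_w)$ for all $j\in[m]$. The min-max problem can be approximated within $(1+\eta)\max\{1,\rho/g\}$ in time $(N/\eta)^{\cO(m)}$.
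\end{lemma}
\begin{proof}
The sets from Lemma~\ref{list} satisfy $\sum_kc_j(Y_k)\le\rho\,c_j(H_w)$. For each $j$, at most $g-1$ blocks can therefore have $c_j(Y_k)>(\rho/g)\,c_j(H_w)$. As $m(g-1)<B$, some block is not excluded by any $j$. This gives $Y$.

The algorithm runs the selection FPTAS on every block, evaluates $H_w$ for every $w\in W$ that satisfies $\varphi$, and returns the best solution found. Costs are nonnegative, so the FPTAS comes within $1+\eta$ of the best plain solution. An optimal solution is either plain, or evaluated by the algorithm, or matched within the factor $\rho/g$ by a plain solution.
\end{proof}

Together, Lemmas~\ref{gap} and~\ref{alg} determine all possible thresholds.

\begin{theorem}\label{profile}
Assume P $\neq$ NP, and let $f\colon\mathbb{N}\to[1,\infty)$. There is a combinatorial problem $\Pi$ with $\alpha_\Pi=f$ if and only if $f$ satisfies \textup{(A)}.
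\end{theorem}
\begin{proof}
Necessity is the argument of \cite{CG}. Split the $K$ scenarios into at most $m$ groups of size at most $g=\lceil K/m\rceil$, with averages $\overline{c}_j$. If $x$ is a $\gamma$-approximation for the averages and $x^*$ is optimal for $\cU$, then
\[ \max_i c_i^tx\le g\max_j\overline{c}_j^tx\le g\gamma\max_j\overline{c}_j^tx^*\le g\gamma\max_ic_i^tx^*. \]

Conversely, let $f$ satisfy (A), and let $\Pi_f$ consist of all instances with $\rho\le f(B)$. For each of them and each $m$, we have $\rho/\lceil B/m\rceil\le f(m)$. Lemma~\ref{alg} thus gives $\alpha_{\Pi_f}(m)\le f(m)$.

Now fix $K$ and $1\le\gamma<f(K)$. Choose $B=K$ and a rational $\rho$ with $\gamma<\rho\le f(K)$. For a given formula, take the smallest admissible $u$ with $\rho-1/u\ge\gamma$. This instance belongs to $\Pi_f$ and has polynomial size. By Lemma~\ref{gap}, finding a $\gamma$-approximation for $K$ scenarios is NP-hard.
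\end{proof}

Note that the algorithm does not need to know $f$. If the condition $\rho\le f(B)$ can be tested in polynomial time, then the instances of $\Pi_f$ can also be recognized in polynomial time. We mention two choices of $f$.
\begin{itemize}
\item Every nondecreasing $f\ge1$ for which $f(K)/K$ is nonincreasing satisfies (A). If P $\neq$ NP, there are hence problems with threshold exactly $\sqrt K$, or exactly $1+\ln K$.
\item For fixed $m_0$, the function $\lceil K/m_0\rceil$ satisfies (A). So there is a problem with an FPTAS for $m_0$ scenarios that is NP-hard to approximate within $\lceil K/m_0\rceil-\varepsilon$ for every $K>m_0$. A single additional scenario raises its threshold to~2.
\end{itemize}
For an unbounded number of scenarios, we obtain the following.

\begin{corollary}\label{sublinear}
Let $h\colon\mathbb{N}\to\mathbb{N}$ be computable in time polynomial in $K$, with $h(K)=o(K)$. There is a combinatorial problem whose min-max version has an FPTAS for each fixed number of scenarios, but is NP-hard to approximate within $h(K)$ for unbounded $K$.
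\end{corollary}
\begin{proof}
Take all instances with $u=B$ and $\rho=h(B)+1\le B$. Hardness follows from Lemma~\ref{gap}. For fixed $m$, Lemma~\ref{alg} is an FPTAS whenever $\rho\le B/m$. In the remaining instances, $B$ and $n$ are bounded by constants, and we enumerate all solutions.
\end{proof}

For algorithms that use a solver as a black box, no complexity assumption is needed. A \emph{Pareto oracle} for $m$ scenarios accepts any $m$ nonnegative cost vectors, and returns one feasible solution for each nondominated point of $\{(c_1^tx,\ldots,c_m^tx):x\in\X\}$. In particular, it solves min-max and regret problems with $m$ scenarios exactly.

\begin{corollary}\label{oracle}
Fix $m<K$ and $1\le\gamma<\lceil K/m\rceil$. Consider a randomized algorithm that accesses $\X$ only through membership queries and a Pareto oracle for $m$ scenarios. Suppose that for every $\X$, every such oracle and any $K$ scenarios, it returns a min-max $\gamma$-approximation with probability at least $1/2$. Then its worst-case number of queries is $2^{\Omega(n^{1/14})}$ for infinitely many $n$.
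\end{corollary}
\begin{proof}
Let $B=K$ and $\rho=\lceil K/m\rceil$, and let $L=u$ be large. Denote by $\X_0$ the set of plain solutions, and put $\X_w=\X_0\cup\{H_w\}$. For the block scenarios, $H_w$ is the only $\gamma$-approximation in $\X_w$.

Fix an oracle for $\X_0$, and let the oracle for $\X_w$ give the same answer whenever this is valid. By Lemma~\ref{alg}, it is valid unless $w$ lies in the set $W$ of the query. A membership query distinguishes $\X_0$ from $\X_w$ for at most one $w$. For fixed random bits, a run on $\X_0$ with $Q$ queries is therefore also the run on $\X_w$ for all but $Qn^{\cO(m)}$ vectors $w$. So the algorithm succeeds for at most $Qn^{\cO(m)}+1$ of the $2^u$ vectors. The claim follows from $n=\Theta(u^{14})$.
\end{proof}

\section{Min-Max Regret Lower Bounds}
\label{regret}

Let $\beta_\Pi(K)$ denote the threshold for min-max regret. Aggregation needs more care in this case, as the regret of an average scenario can be smaller than the average regret. For this reason, \cite{CG} assumes an algorithm for the \emph{generalized} regret problem
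\[ \min_{x\in\X}\max_{j\in[m]}\left(c_j^tx-d_j\right). \]
The offsets arising there satisfy $0\le d_j\le opt(c_j)$, and we always assume this. We first show that an algorithm for ordinary regret is enough, so that (A) also holds for $\beta_\Pi$.

\begin{lemma}\label{rescale}
If min-max regret with $m$ scenarios has a polynomial-time $\gamma$-approximation, then min-max regret with $K$ scenarios has a polynomial-time $(1+\eta)\lceil K/m\rceil\gamma$-approximation for every fixed $\eta$.
\end{lemma}
\begin{proof}
On $m$ identical scenarios, the optimal regret is zero, so the given algorithm solves the nominal problem. Let $R$ be the optimal regret for $\cU$, and let $U$ be the regret of the midpoint solution. Then $R\le U\le KR$ \cite{ABV09}, and we may assume $U>0$. One of the values $z=U(1+\eta)^{1-i}$ with $0\le i\le\lceil\log_{1+\eta}K\rceil$ satisfies $R<z\le(1+\eta)R$. We try all of them and keep the best result.

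Form at most $m$ groups $S_j$ of size at most $\lceil K/m\rceil$, with averages $\overline{c}_j$. The average regret of $x$ over $S_j$ equals $\overline{c}_j^tx-opt(\overline{c}_j)+\delta_j$, where
\[ \delta_j=opt(\overline{c}_j)-\frac{1}{|S_j|}\sum_{i\in S_j}opt(c_i)\ge0. \]
For an optimal solution and the right value of $z$, this average is less than $z$. Hence $z>\delta_j$, and the scenarios $\overline{c}_j/(z-\delta_j)$ have optimal regret at most one. On these scenarios, the given algorithm returns a solution whose average regret over each $S_j$ is at most $\gamma(z-\delta_j)+\delta_j\le\gamma z$. As regrets are nonnegative, each single regret is at most $\lceil K/m\rceil\gamma z$.
\end{proof}

Next, we extend our algorithm to objectives with offsets.

\begin{lemma}\label{algreg}
On instances with $\rho\le B$, the nominal problem can be solved in polynomial time. Both regret and generalized regret with $m$ scenarios can be approximated within $(1+\eta)\max\{1,\rho/\lceil B/m\rceil\}$ in time $(N/\eta)^{\cO(m)}$.
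\end{lemma}
\begin{proof}
For the nominal problem, apply Lemma~\ref{alg} with $m=1$, and solve the selection problems exactly by sorting. So we can compute $opt(c_j)$, and it suffices to treat generalized regret.

Let $w\notin W$. The numbers $c_j(Y_k)-d_j$ are nonnegative, and
\[ \sum_{k\in[B]}\left(c_j(Y_k)-d_j\right)\le\rho\,c_j(H_w)-Bd_j\le\rho\left(c_j(H_w)-d_j\right). \]
Counting as in Lemma~\ref{alg}, we find a block $k$ with
\[ c_j(Y_k)-d_j\le\frac{\rho}{\lceil B/m\rceil}\left(c_j(H_w)-d_j\right)\qquad\text{for all } j\in[m]. \]
It remains to give an FPTAS for selecting $r$ items of one block. Let $Y^j$ consist of its $r$ cheapest items in scenario $j$, and let $\theta_j$ be the largest cost among them. Every set $Y$ of $r$ items from the block satisfies
\[ c_j(Y)-d_j=\left(c_j(Y^j)-d_j\right)+\sum_{e\in Y\triangle Y^j}|c_j(e)-\theta_j|. \]
The first term is a nonnegative constant. Each further term is a nonnegative cost for choosing or skipping one item. So this is again a min-max shortest path problem.
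\end{proof}

\begin{theorem}\label{profilereg}
Assume P $\neq$ NP, and let $f\colon\mathbb{N}\to[1,\infty)$. There is a combinatorial problem $\Pi$ with $\beta_\Pi=f$ if and only if $f(1)=1$ and $f$ satisfies \textup{(A)}.
\end{theorem}
\begin{proof}
For one scenario, any finite ratio forces an optimal solution, so $f(1)=1$ is necessary. Lemma~\ref{rescale} gives (A). Conversely, the two conditions imply $f(B)\le B$. Hence Lemma~\ref{algreg} applies to all instances of $\Pi_f$ and yields $\beta_{\Pi_f}\le f$. For $K\ge2$, the reverse inequality follows from Lemma~\ref{gap} as in Theorem~\ref{profile}.
\end{proof}

The instances in Corollaries~\ref{sublinear} and~\ref{oracle} have $\rho\le B$ and $B\ge2$. Both corollaries therefore hold for regret as well, and the FPTAS in Corollary~\ref{sublinear} covers generalized regret.

\section{Pseudo-Polynomial Problems}
\label{exact}

In the \emph{exact version} of a problem, we are given weights $\omega\in\Z^n$ and an integer $b$, and must find some $x\in\X$ with $\omega^tx=b$ if one exists. All subset weights lie in an interval of $V=1+\sum_e|\omega_e|$ integers. An algorithm is pseudo-polynomial if its running time is polynomial in $N$ and $V$. Such an algorithm is a stronger tool than those considered so far, because it can ask for equality. A plain solution that is merely cheaper than a hidden one is then no substitute for it.

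Let $\Pex$ consist of the instances from Section~\ref{minmax} with
\[ u=B,\qquad \rho=B/\mu,\qquad 2^L\le B^\mu\qquad\text{for some integer } 1\le\mu\le\sqrt B. \]
We show that for small weights, every hidden solution can either be decoded or has exactly the weight of a plain solution. The proof uses the sunflower lemma \cite{ER}: among more than $\mu!(\tau-1)^\mu$ distinct sets of size $\mu$, there are $\tau$ whose pairwise intersections all coincide. Its application to subset sums goes back to Erd\H{o}s and S\'ark\"ozy \cite{ES}. The last step adapts a counting argument of Gomory \cite{Gom}.

\begin{lemma}\label{twin}
Let an instance of $\Pex$ and weights $\omega$ with $(B+1)V\le B^{\mu/4}$ be given. In time polynomial in $N$ and $V$, we can compute a set $W\subseteq\{0,1\}^L$ such that for each $w\notin W$, some plain solution has weight $\omega(H_w)$.
\end{lemma}
\begin{proof}
Consider nonempty sets of at most $\mu$ items from one block. The \emph{type} of such a set consists of its block, its size and its weight. There are at most $B\mu V$ types. For each type, we greedily collect pairwise disjoint sets of this type, using dynamic programming to find the next one. If we reach $2Bq$ sets, we stop and call the type \emph{frequent}. Otherwise, the union $Z$ of the collected sets meets every set of this type, and $|Z|<2Bq\mu\le u^2q$. Let $W$ be the result of decoding all these unions. Fix $w\notin W$.

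We first show that every $A\subseteq H_w\cap E_k$ with $|A|\ge q/2$ contains a set of frequent type. By \eqref{par}, we have $|A|\ge2B^2\tau$. Using $\mu^2\le B$ and $V\le B^\mu$, the number of subsets of $A$ of size $\mu$ is at least
\[ (|A|/\mu)^\mu\ge(2B\mu\tau)^\mu>V\,\mu!\,(\tau-1)^\mu. \]
Hence there is a sunflower of $\tau$ such subsets with equal weight. Removing their common part leaves $\tau$ pairwise disjoint nonempty sets of one type. If this type were not frequent, its union $Z$ would meet each of them. Then $|H_w\cap Z|\ge\tau$, contradicting $w\notin W$.

From each $H_w\cap E_k$, we remove sets of frequent type, called pieces, until fewer than $q/2$ items remain. Let $F_k$ be the union of the pieces, so that $q/2<|F_k|\le q$. Put $D=H_w\setminus\bigcup_kF_k$.

For $y\in\Z^B_{\ge0}$ with $\sum_ky_k\le B$, we build a set $Y(y)$ as follows. Start with $D$. For each piece of each $F_k$, add $y_k$ sets of the same type, each disjoint from all items chosen before. This is possible because fewer than $2Bq$ items are ever chosen, while a frequent type has $2Bq$ disjoint sets. We obtain
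\begin{equation}\label{copies}
\omega(Y(y))=\omega(D)+\sum_ky_k\,\omega(F_k)\qquad\text{and}\qquad|Y(y)\cap E_k|\ge y_kq/2.
\end{equation}

Now consider all $y\in\Z^B_{\ge0}$ with $\sum_ky_k=B$ and $\omega(Y(y))=\omega(H_w)$. The all-ones vector is among them. Choose one that maximizes $\sum_ky_k^2$. Suppose that two different integer vectors $z,z'$ between $0$ and $y$ had the same coordinate sum and $\omega(Y(z))=\omega(Y(z'))$. Then both $y+(z-z')$ and $y-(z-z')$ would be candidates, and one of them would have a larger sum of squares. As there are only $(B+1)V$ possible pairs of coordinate sum and weight, we conclude that
\[ \prod_k(1+y_k)\le(B+1)V\le B^{\mu/4}. \]
If $y_k\le2\rho$ held for all $k$, concavity of the logarithm and $\rho\ge\sqrt B$ would give
\[ \prod_k(1+y_k)\ge\prod_k(1+2\rho)^{y_k/(2\rho)}=(1+2\rho)^{\mu/2}>B^{\mu/4}. \]
So $y_k>2\rho$ for some $k$. By \eqref{copies}, the set $Y(y)$ has more than $\rho q\ge r$ items in $E_k$, and is therefore plain.
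\end{proof}

Recall that ETH \cite{IPZ} asserts that for some $\sigma>0$, 3-SAT with $L$ variables cannot be solved in time $\cO(2^{\sigma L})$.

\begin{theorem}\label{pseudo}
The exact version of $\Pex$ can be solved in pseudo-polynomial time. Its min-max, regret and generalized regret versions with $m$ scenarios can be approximated within $1+\eta$ in time $(N/\eta)^{\cO(m)}$. For unbounded $K$, the following holds for both min-max and regret.
\begin{itemize}
\item[\textup{(a)}] For every fixed $0<\delta<1$, approximation within $K^{1-\delta}$ is NP-hard.
\item[\textup{(b)}] Under ETH, there is a constant $\kappa>0$ such that for each fixed $0<\varepsilon\le\kappa$, no algorithm with running time $\cO(N^{\kappa/\varepsilon})$ gives an $(\varepsilon K)$-approximation for all large $K$. In particular, there is no polynomial-time $o(K)$-approximation.
\end{itemize}
\end{theorem}
\begin{proof}
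We search for a plain solution of weight $b$ with one dynamic program per block, which records the total weight and the number of items chosen from that block. If $(B+1)V\le B^{\mu/4}$, it remains to check the vectors in the set $W$ of Lemma~\ref{twin}. Otherwise, we check all $2^L\le B^\mu<((B+1)V)^4$ vectors. This solves the exact version.

For $m\le\mu$, we have $\rho\le\lceil B/m\rceil$, and Lemmas~\ref{alg} and~\ref{algreg} give the ratio $1+\eta$. For $m>\mu$, we run the same algorithms with $W=\{0,1\}^L$, which has at most $B^m$ elements.

For (a), set $\mu=L$ and $B=(4L)^{\lceil2/\delta\rceil}$. This is an instance of $\Pex$ of polynomial size, and $\rho-1/B\ge B/(2L)\ge B^{1-\delta}$. So Lemma~\ref{gap} applies.

For (b), let $\kappa=\min\{1/2,\sigma/68\}$. Set $\mu=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$ and $B=2^{\lceil L/\mu\rceil}$. For large $L$, this is an instance of $\Pex$ with $\rho-1/B\ge2\varepsilon B-1/B\ge\varepsilon B$. It can be written down, together with its block scenarios, in time $\cO(B^{17})$. By Lemma~\ref{gap}, the supposed algorithm would solve 3-SAT in time $\cO(B^{17\kappa/\varepsilon})=\cO(2^{68\kappa L})$, contradicting ETH.
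\end{proof}

The method of \cite{CG} gives an $(\varepsilon K)$-approximation for $\Pex$ in time $N^{\cO(1/\varepsilon)}$. Under ETH, it is thus optimal for this problem up to a constant factor in the exponent.

\section{An Algebraic Example}
\label{algebra}

Exact versions are often solved by evaluating a polynomial that has one monomial for each feasible solution, as in the matrix-tree theorem. We now show that such a polynomial does not help to beat aggregation either. Here we allow integer variables.

An instance of the \emph{monomial problem} consists of a prime $p$, given in unary, and an arithmetic formula $\Phi$ over $\F_p$ that computes a nonzero polynomial. The feasible solutions are the exponent vectors of its monomials. Other approximation problems for monomials were studied by Chen and Fu \cite{CF}.

The idea is to run aggregation backwards. We start with a few loads for which it is hard to tell whether all can be kept below $p$. We then split each load among $p-1$ scenarios. In characteristic $p$, a load of $p-1$ can be spread evenly, while a load of $p$ cannot be spread at all.

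\begin{theorem}\label{monomial}
The min-max monomial problem with $m$ scenarios has a randomized $(1+\eta)$-approximation with running time $(N/\eta)^{\cO(m)}$ and success probability at least $2/3$. For unbounded $K$, it satisfies statements \textup{(a)} and \textup{(b)} of Theorem~\ref{pseudo}.
\end{theorem}
\begin{proof}
The algorithm uses standard tools, as in \cite{PY}. Guess the largest cost coefficient $C$ on the support of an optimal solution, and set all variables with a larger coefficient to zero. If $C>0$, round the remaining costs down to multiples of $\eta C/N$. The degree is at most $N$, so objective values change by at most $\eta C$, and $C$ is at most the optimum.

Write the $m$ rounded costs of a solution $x$ as the digits of one integer $\omega^tx\le(N/\eta)^{\cO(m)}$, and replace each variable $z_e$ by $z_eT^{\omega_e}$. Interpolation over an extension field lets us evaluate the coefficient of each power of $T$. Evaluation at random points shows which coefficients are nonzero.

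It remains to find a monomial in the best nonzero coefficient. By the isolation lemma of Klivans and Spielman \cite{KS}, independent uniform weights $\omega'_e\in\{0,\ldots,\lceil Nn/\zeta\rceil\}$ make the lightest monomial unique with probability at least $1-\zeta$. Its exponent of $z_e$ is the remainder modulo $N+1$ of the least value of $(N+1)(\omega')^tx+x_e$. We find this value by interpolation again. An inverse polynomial $\zeta$ suffices for all guesses together.

For the lower bounds, we reduce from 1-in-3-SAT with $M$ clauses and $L\le3M$ variables. This problem is NP-hard \cite{Sch}. Since the reduction from 3-SAT has linear size, the sparsification lemma \cite{IPZ} shows that under ETH it needs time $2^{\Omega(M)}$.

Split the clauses into $\mu$ groups of size at most $\ell=\lceil M/\mu\rceil$, and let $p\ge4^\ell$ be prime. Number the clauses of a group from zero, and let $t_i(w)\in\{0,1,2,3\}$ count the true literals of its $i$th clause under the assignment $w$. Each group has the two loads
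\[ p-1+\sum_i4^i\big(t_i(w)-1\big)\qquad\text{and}\qquad p-1-\sum_i4^i\big(t_i(w)-1\big). \]
Denote all loads by $a_1(w),\ldots,a_{2\mu}(w)$. If $w$ is a solution, they all equal $p-1$. Otherwise, one of them is at least $p$, by uniqueness of base-4 expansions.

Since $3-t_i(w)$ counts false literals and $2\sum_i4^i\le p-1$, we can write
\[ a_k(w)=a_{k0}+\sum_{i\in[L]}\big(a_{ki}w_i+a'_{ki}(1-w_i)\big) \]
with nonnegative integer coefficients of sum at most $2p$. Introduce variables $v_i$, $v'_i$ and $y_{kj}$, put $S_k=y_{k1}+\cdots+y_{k,p-1}$, and let
\begin{align*}
\Phi&=\prod_kS_k^{a_{k0}}\prod_{i\in[L]}\Big(v_i\prod_kS_k^{a_{ki}}+v'_i\prod_kS_k^{a'_{ki}}\Big)\\
&=\sum_{w\in\{0,1\}^L}\ \prod_{i\in[L]}v_i^{w_i}(v'_i)^{1-w_i}\prod_kS_k^{a_k(w)}.
\end{align*}
The first line is a formula of size $\cO(\mu p^2+L)$. In the second line, different $w$ contribute different monomials.

We use $K=2\mu(p-1)$ scenarios, each with unit cost on one variable $y_{kj}$ and zero cost elsewhere. The value of a monomial is then its largest $y$-exponent. The coefficient of $\prod_jy_{kj}$ in $S_k^{p-1}$ is $(p-1)!\neq0$, so a solution $w$ gives a monomial of value one. For any other $w$, the term of $w$ is a multiple of $S_k^p=\sum_jy_{kj}^p$ for some $k$, and all its monomials have value at least $p$. Hence an approximation within $p-1=K/(2\mu)$ decides the instance.

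For (a), take $\mu=M$ and a prime $p\ge\max\{4,(2M)^{1/\delta}\}$ of polynomial size. Then $K^{1-\delta}\le K/(2\mu)$. For (b), take $\mu=\lfloor1/(2\varepsilon)\rfloor$ and $p\le2\cdot4^\ell$. Then $\varepsilon K\le K/(2\mu)$ and $N=2^{\cO(\varepsilon M)}$ for large $M$. The supposed algorithm would run in time $2^{\cO(\kappa M)}$, which contradicts ETH for small $\kappa$.
\end{proof}

The same reductions exclude randomized algorithms if we assume NP $\not\subseteq$ BPP in (a), and the randomized form of ETH in (b).

\section{Conclusions}
\label{conc}

Scenario aggregation uses no property of the feasible set, and its worst-case analysis does not even depend on the grouping. Still, unless P $=$ NP, it accounts for all general relations between finite min-max thresholds for different numbers of scenarios. For regret, the only further condition is that the threshold for one scenario equals one. Under ETH, the trade-off of aggregation between ratio and running time is optimal even for a problem with a pseudo-polynomial exact version. Better guarantees must therefore use further structure, such as the dynamic programs in \cite{BLR}.

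Two questions remain open. Our binary examples are artificial, and the monomial problem has integer variables. We do not know whether Theorem~\ref{monomial} holds for formulas that compute multilinear polynomials. It would also be interesting to know whether $\varepsilon K$ is the best possible guarantee for any classic network or matroid problem.

\end{document}
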